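# Spikes super-resolution with random Fourier sampling and no separation condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Existing restricted isometry guarantees for $k$ off-grid spikes in a Gaussian kernel norm require the kernel width $\sigma$ to be smaller than the separation $\epsilon$ between spikes. We remove this condition. Let $\rho=1+\min(\sqrt k,\sigma/\epsilon)$. In any fixed dimension $d$, for all $\sigma>0$ and $\epsilon\ge0$, $k\rho^d$ random weighted Fourier measurements suffice, up to logarithmic factors, for the restricted isometry property and for stable recovery by the ideal decoder. For fixed $d\ge2$ and $\sigma,\epsilon\le c_d/k$, this number is also necessary up to a factor $\exp(O(\sqrt{\ln\rho}))$, for every non-adaptive choice of frequencies and every decoder. In that range, the optimal exponent of $k$ for unseparated spikes is $1+d/2$.**

## I. Introduction

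Separated spikes can be recovered without a grid from their low frequencies [6]. Traonmilin, Keriven, Gribonval and Blanchard [14] used random weighted frequencies instead. With $O(k^2d^3\,\mathrm{polylog}(k,d)\log(1/\epsilon))$ measurements, they obtained a restricted isometry property (RIP) and stable recovery in the norm of a Gaussian kernel of width $\sigma\le\epsilon/(2.4(\ln k+10))$. The count was later lowered to $k^2d$ times logarithms, for $\sigma\lesssim\epsilon/\sqrt{\ln(ek)}$, with weights [9] and without them [1]. The guarantees of [12] for convex recovery also assume separation.

Without separation, sampling results are available on the line. Erdélyi, Musco and Musco [8] bound the leverage scores of univariate exponential sums under a Gaussian weight. Cai, Chen, Shao and Wang [5] prove a RIP with nearly $k$ samples for univariate exponential sums under the uniform weight on an interval.

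In this paper, we extend the theorem of [14] to every pair $(\sigma,\epsilon)$ in every dimension. This includes spikes much closer than the kernel width, and $\epsilon=0$. We then prove a nearly matching lower bound in each fixed dimension $d\ge2$, when $\sigma$ and $\epsilon$ are at most a small multiple of $1/k$. To our knowledge, neither bound was known.

## II. Recovery of sums of Diracs at any resolution

Write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for the finite signed measures on $\mathbb R^d$, and $\hat x(\omega)=\int e^{\mathrm i\langle\omega,t\rangle}dx(t)$. For $\epsilon\ge0$, the model $\Sigma_{k,\epsilon}$ consists of the sums $\sum_l a_l\delta_{t_l}$ with at most $k$ terms, $a_l\ge0$, $\|t_l\|_\infty\le1$, and $|t_l-t_{l'}|\ge\epsilon$ for $l\ne l'$. Put $\mathcal S=\Sigma_{k,\epsilon}-\Sigma_{k,\epsilon}$. With $h(t)=e^{-|t|^2/(2\sigma^2)}$, define
$$\|x\|_h=\frac{\|h\star x\|_2}{\|h\|_2},\qquad d_h(x_0,\Sigma_{k,\epsilon})=\inf_{x\in\Sigma_{k,\epsilon}}\|x_0-x\|_h .$$
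Two kinds of operators appear below.

- **Weighted Fourier operators**: $Ax=(\sqrt{w_j}\,\hat x(\omega_j))_{j\le m}$, with arbitrary $\omega_j\in\mathbb R^d$ and $w_j\ge0$.
- **$A_b$, dilated Gaussian sampling**: for $b>1$, the $\omega_j$ are independent with law $\mathcal N(0,\frac{b^2}{2\sigma^2}I)$, and $w_j=\frac{b^d}{m}e^{-(1-b^{-2})\sigma^2|\omega_j|^2}$. Then $\mathbb E\|A_bx\|_2^2=\|x\|_h^2$ for all $x\in\mathcal B$.

An operator has the RIP with constant $\delta$ if
$$(1-\delta)\|x\|_h^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_h^2\qquad\text{for all }x\in\mathcal S.\tag{1}$$
From the observation $Ax_0+e$, the ideal decoder returns
$$x^*\in\operatorname*{argmin}_{x\in\Sigma_{k,\epsilon}}\|Ax-(Ax_0+e)\|_2.\tag{2}$$
We use the convention $\sigma/0=\infty$.

**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. Let $k,d\ge1$, $\sigma>0$, $\epsilon\ge0$ and $\delta,\eta\in(0,1/2]$. Set*
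$$\lambda=\min(d,\ln(ek)),\qquad D=C_0\min\{k,\ d(1+\lambda\sigma^2/\epsilon^2)\}.$$
*If $\sigma\le\epsilon/(12\sqrt{\ln(ek)})$, one may take $D=2$ instead. Let $b^2=1+D/d$ and $L=(1+D/d)^{d/2}(1+d/D)^{D/2}$, and assume*
$$m\ge C\delta^{-2}\,kdL\,\ln^2\frac{2kL}{\delta}\,\ln\frac{kdL(2+1/\sigma)}{\delta\eta}.\tag{3}$$
*Then $A_b$ satisfies (1) with probability at least $1-\eta$. Moreover, for each $x_0\in\mathcal B$, with probability at least $1-2\eta$, for all $e$,*
$$\|x^*-x_0\|_h\le3\|e\|_2+4\eta^{-1/2}d_h(x_0,\Sigma_{k,\epsilon}).\tag{4}$$

Let $\rho=1+\min(\sqrt k,\sigma/\epsilon)$. Since $L\le(e(1+D/d))^{d/2}\le C_d\,\rho^d$, for fixed $d,\delta,\eta$ it suffices to take
$$m=O\big(k\rho^d\,\ln^2(2k)\,\ln(k(2+1/\sigma))\big).$$
This count and the constants in (4) stay bounded as $\epsilon\to0$.

The hypothesis of [14] allows $D=2$, because $2.4(\ln k+10)\ge12\sqrt{\ln(ek)}$. Then $L=O(d)$. At the largest width permitted in [14], (3) therefore replaces $k^2d^3$ by $kd^2$, up to logarithms of $k$ and $d$. This also improves on the $k^2d$ of [1], [9] when $k$ exceeds $d$ by a polylogarithmic factor.

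The next theorem shows that the factor $\rho^d$ cannot be avoided.

**Theorem 2.** *Let $d\ge2$ and $\kappa\ge1$. There are positive constants $c_d,C_d,c_{d,\kappa}$ such that, whenever $0<\sigma\le c_d/k$ and $0\le\epsilon\le c_d/k$, each of (a) and (b) implies*
$$m\ge c_{d,\kappa}\,k\rho^d\exp\big(-C_d\sqrt{\ln\rho}\big).\tag{5}$$

*(a) Some weighted Fourier operator with $m$ frequencies satisfies (1) with $\delta=1/2$.*

*(b) There are random frequencies $\omega_1,\dots,\omega_m$, with any joint law, and a measurable decoder $\Delta$ such that, for each $x_0\in\mathcal B$, with probability at least $3/4$,*
$$\big\|\Delta\big((\omega_j,\hat x_0(\omega_j))_{j\le m}\big)-x_0\big\|_h\le\kappa\,d_h(x_0,\Sigma_{k,\epsilon}).$$

In the proofs, the unit of length is $\sqrt2\sigma$. The separation becomes $\bar\epsilon=\epsilon/(\sqrt2\sigma)$, and the spikes have norm at most $R=\sqrt d/(\sqrt2\sigma)$. Let $\gamma_s=\mathcal N(0,s^2I)$, $\gamma=\gamma_1$, and
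$$\|x\|_{(s)}^2=\int|\hat x|^2d\gamma_s=\iint e^{-s^2|t-t'|^2/2}\,dx(t)\,d\bar x(t').$$
In these units, $\|x\|_h=\|x\|_{(1)}$.

## III. Sufficient number of measurements

When spikes collide, their amplitudes are not controlled by $\|x\|_h$. We control instead the $L^1$ norm of a smoothed version of $x$, and apply a sampling theorem for $\ell^1$ balls. The univariate proof in [5] also goes through an $\ell^1$ bound, in a Haar–Fourier basis. Related Fourier $\ell^1$ bounds for shift-invariant spaces appear in [11].

In this section, $c$ and $C$ are absolute constants. We use three published results.

**(T) Turán–Nazarov inequality** [10]. There is $C_T\ge1$ such that, if $q(r)=\sum_{l\le K}c_le^{\mu_lr}$ with $c_l,\mu_l\in\mathbb C$, and $E$ is a subset of positive measure of an interval $I$, then
$$\sup_I|q|\le e^{|I|\max_l|\mathrm{Re}\,\mu_l|}\,(C_T|I|/|E|)^{K-1}\sup_E|q| .$$

**(C) Coherence of dipoles** ([9, Theorem 5.16, Lemma 6.10, Theorem 6.11], as stated in [1, Section 2.4]). A dipole is a measure $a\delta_t-a'\delta_{t'}$ with $a,a'\ge0$. Let $n\ge1$ be an integer and $r\ge4\sqrt{\ln(en)}$. If two dipoles $\nu,\nu'$ have diameter at most $r$ and lie at distance at least $r$ from each other, then
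$$|\langle\nu,\nu'\rangle_{(1)}|\le\frac{3}{4(2n-1)}\|\nu\|_{(1)}\|\nu'\|_{(1)} .$$
For $r\ge4$, taking the largest admissible $n$ makes the factor at most $Ce^{-r^2/16}$.

**(S) Sampling on an $\ell^1$ ball** [4, Theorem 1.1]. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^N$ with $\|X\|_\infty\le1$. Let $\mathcal T\subset\{z:\|z\|_1\le\sqrt S\}$, $0<\delta'<c$ and $m\ge C\delta'^{-2}S\ln(eN)\ln^2(S/\delta')$. With probability at least $1-2e^{-\delta'^2m/S}$,
$$\sup_{z\in\mathcal T}\Big|\frac1m\sum_j|\langle z,X_j\rangle|^2-\mathbb E|\langle z,X\rangle|^2\Big|\le C\delta'\Big(1+\sup_{z\in\mathcal T}\mathbb E|\langle z,X\rangle|^2\Big).$$

**Lemma 1.** *Let $p(\omega)=\sum_{l\le K}c_le^{\langle\mu_l,\omega\rangle}$ with $\mu_l\in\mathbb C^d$ and $|\mathrm{Re}\,\mu_l|\le\Lambda$. Then*
$$\int|\omega|^2|p|^2d\gamma\le C(K+d+\Lambda^2)\int|p|^2d\gamma .$$

*Proof.* Let $B^2=K+d+\Lambda^2$. Fix a unit vector $\vartheta$, and put $q(r)=p(r\vartheta)$ and $M=\int_0^\infty|q|^2r^{d-1}e^{-r^2/2}dr$. By Markov's inequality, $|q|^2\le2B^{-d}e^{2B^2}M$ on at least half of $[B,2B]$. For $u\ge2$, (T) on $[0,Bu]$ gives
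$$|q(Bu)|^2\le2B^{-d}M\,e^{B^2(2+2u)}(2C_Tu)^{2K}.$$
Since $d+1+2K\le2B^2$,
$$\int_{Bu_0}^\infty|q|^2r^{d+1}e^{-r^2/2}dr\le2B^2M\int_{u_0}^\infty\big[(2C_Tu)^2e^{2+2u-u^2/2}\big]^{B^2}du\le B^2M$$
for a large absolute constant $u_0$. The integral over $[0,Bu_0]$ is at most $u_0^2B^2M$. Integrate over $\vartheta$. ∎

The next lemma applies the usual comparison between the trace norm and the Hilbert–Schmidt norm of a low-rank operator.

**Lemma 2.** *Let $x=\sum_{l\le K}a_l\delta_{t_l}$ with $a_l\in\mathbb R$ and $|t_l|\le R$, and let $s\ge1$. Define $g$ by $\hat g(\omega)=\hat x(\omega)e^{-|\omega|^2/(4s^2)}$. Then*
$$\|g\|_1\le\sqrt K\|x\|_{(s)},\qquad\int|t||g(t)|dt\le C\sqrt{K+d+R^2}\,\sqrt K\|x\|_{(s)} .$$

*Proof.* Let $v=1/(2s^2)$, and let $\varphi_l$ be the square root of the density of $\mathcal N(t_l,vI)$. Then $g=\sum_la_l\varphi_l^2$ and $\langle\varphi_l,\varphi_{l'}\rangle^2=e^{-s^2|t_l-t_{l'}|^2/2}$. Diagonalize the symmetric kernel:
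$$\sum_la_l\varphi_l(t)\varphi_l(t')=\sum_j\mu_ju_j(t)u_j(t').$$
Here there are at most $K$ functions $u_j$, which are real, orthonormal and in the span of the $\varphi_l$. Comparing Hilbert–Schmidt norms gives
$$\sum_j\mu_j^2=\sum_{l,l'}a_la_{l'}\langle\varphi_l,\varphi_{l'}\rangle^2=\|x\|_{(s)}^2 .$$
Setting $t'=t$ gives $g=\sum_j\mu_ju_j^2$. Hence $\|g\|_1\le\sum_j|\mu_j|\le\sqrt K\|x\|_{(s)}$.

The substitution $t=\sqrt v\,\omega$ turns $u_j^2\,dt$ into $|p|^2d\gamma$, with $p$ as in Lemma 1 and $\Lambda=R/(2\sqrt v)$. Thus $\int|t|^2u_j^2\le C(K+d+R^2)$, and Cauchy–Schwarz gives the second bound. ∎

**Lemma 3.** *With $D$ as in Theorem 1 and $C_0$ large enough, $\|x\|_{(s)}^2\le7s^D\|x\|_{(1)}^2$ for all $x\in\mathcal S$ and $s\ge1$.*

*Proof.* The constraint $\|t_l\|_\infty\le1$ is not used here. Let $x=x_1-x_2\ne0$, where $x_1,x_2$ are positive, $\bar\epsilon$-separated, and have at most $k$ atoms each.

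*Fine scales.* Assume $\epsilon>0$. As in [9], pair a spike of $x_1$ with a spike of $x_2$ when their distance is less than $\bar\epsilon/2$. Each spike has at most one partner. So $x$ is a sum of at most $2k$ nonzero dipoles $\nu_l$, of diameter at most $\bar\epsilon/2$ and at mutual distance at least $\bar\epsilon/2$.

Dilate by $s$ and put $r=s\bar\epsilon/2$. If $r\ge4\sqrt{\ln(ek)}$, (C) shows that the off-diagonal entries in each row of the Gram matrix of the normalized dipoles have absolute sum at most $3/4$. The same holds if $r\ge C\sqrt d$. Indeed, by volume, at most $(2j+5)^d$ dipoles lie at a distance in $[jr,(j+1)r)$ from a given one, and each contributes at most $Ce^{-j^2r^2/16}$.

With $r_0=\min(4\sqrt{\ln(ek)},C\sqrt d)$, we obtain
$$\tfrac14\sum_l\|\nu_l\|_{(s)}^2\le\|x\|_{(s)}^2\le\tfrac74\sum_l\|\nu_l\|_{(s)}^2\qquad(s\ge2r_0/\bar\epsilon).$$
The squared norm of a dipole is $(a-a')^2+2aa'(1-e^{-s^2|t-t'|^2/2})$, a nonnegative concave function of $s^2$. Therefore
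$$\|x\|_{(s)}^2\le7(s/s')^2\|x\|_{(s')}^2\qquad(s\ge s'\ge2r_0/\bar\epsilon).\tag{6}$$
If $\sigma\le\epsilon/(12\sqrt{\ln(ek)})$, then $\bar\epsilon\ge2r_0$. Taking $s'=1$ proves the case $D=2$.

*General case.* Let $\pi_s$ be the probability measure proportional to $|\hat x|^2\gamma_s$. Then
$$s\frac{d}{ds}\ln\|x\|_{(s)}^2=\int\big(|\omega|^2/s^2-d\big)\,d\pi_s .$$
Dilation by $s\ge1$ preserves $\bar\epsilon$-separation. It thus suffices to prove $\int(|\omega|^2-d)\,d\pi_1\le D$ for every $x$ as above.

The spikes lie in a subspace of dimension $d'=\min(d,2k)$, and $\hat x$ depends only on the projection of $\omega$ on it. The orthogonal coordinates contribute exactly $d-d'$ to $\int|\omega|^2d\pi_1$. Lemma 1 in dimension $d'$ gives the bound $Ck$.

For the other bound, let $\epsilon>0$ and $s_0=\max(\sqrt2,2r_0/\bar\epsilon)$. We have
$$\int e^{|\omega|^2/(4s^2)}d\pi_s=2^{d/2}\,\|x\|_{(\sqrt2s)}^2\big/\|x\|_{(s)}^2.\tag{7}$$
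By (6), this is at most $14\cdot2^{d/2}$ at $s=s_0$. So half of the mass of $\pi_{s_0}$ lies in the ball $|\omega|^2\le Cds_0^2$.

On that ball $\gamma_{s_0}\le s_0^{-d}e^{Cds_0^2}\gamma$, while $\gamma_{\sqrt2}\le s_0^d\gamma_{s_0}$ everywhere. Hence $\|x\|_{(\sqrt2)}^2\le2e^{Cds_0^2}\|x\|_{(1)}^2$. Jensen's inequality and (7) at $s=1$ now give
$$\int|\omega|^2d\pi_1\le Cds_0^2\le Cd(1+\lambda\sigma^2/\epsilon^2).\qquad∎$$

*Proof of Theorem 1.* Put $s^2=1+d/D$, so that $b^{-2}+s^{-2}=1$ and $L=b^ds^D$. The frequencies have law $\gamma_b$. Let $x\in\mathcal S$ with $\|x\|_h=1$, and let $f=b^{d/2}g$ with $g$ as in Lemma 2. Then $(A_bx)_j=m^{-1/2}\hat f(\omega_j)$.

Set $S=14kL$ and $T=C\sqrt{k+d+R^2}$. Lemmas 2 and 3 give
$$\|f\|_1\le\sqrt S,\qquad\int|t||f|\le T\sqrt S .$$
We also have $\mathbb E|\omega_j|^2=d+D\le T^2$.

Let $\delta'=c\delta$ and $\theta=\delta'\sqrt\eta/(T\sqrt S)$. Fix a $\theta$-net $\mathcal P$ of the ball of radius $T/\theta$, with $N\le(1+2T/\theta^2)^d$ points. Discard the part of $f$ outside the ball, and move the rest to the nearest net point. This produces $z\in\mathbb R^{\mathcal P}$ with $\|z\|_1\le\sqrt S$ and
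$$\Big|\hat f(\omega)-\sum_{p\in\mathcal P}z_pe^{\mathrm i\langle\omega,p\rangle}\Big|\le\theta\sqrt S\,(1+|\omega|).$$
The right side does not depend on $x$. Its $L^2(\gamma_b)$ norm is at most $2\delta'$. By Markov's inequality, its empirical root mean square is at most $3\delta'$ with probability at least $1-\eta/2$.

Apply (S) to $X=(e^{\mathrm i\langle\omega,p\rangle})_{p\in\mathcal P}$ and to the set of all these vectors $z$, which satisfy $\mathbb E|\langle z,X\rangle|^2\le(1+2\delta')^2$. Condition (3) implies the hypothesis of (S) and a failure probability at most $\eta/2$. The triangle inequality then gives $|\|A_bx\|_2^2-1|\le C\delta'\le\delta$, uniformly in $x$. This is (1).

The passage to (4) is standard [3]. On the model, $\|x\|_h^2\ge\sum_la_l^2$ and the positions range over a compact set. So $d_h(x_0,\Sigma_{k,\epsilon})$ is attained at some $x'$, and under (1) the minimum in (2) is attained. By (1) and minimality,
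$$\|x^*-x'\|_h\le\sqrt2\,\|A_b(x^*-x')\|_2\le2\sqrt2\,\|A_b(x_0-x')+e\|_2 .$$
By Markov's inequality, $\|A_b(x_0-x')\|_2\le\eta^{-1/2}\|x_0-x'\|_h$ with probability at least $1-\eta$. This gives (4). ∎

## IV. Necessary number of measurements

In this section $d\ge2$, and $c,C$ may depend on $d$. The bracket $\langle\cdot,\cdot\rangle$ is bilinear, and $\mathbf e_1,\mathbf e_2$ are the first two coordinate vectors. Let $Y=\min(\sqrt k,1/\bar\epsilon)$.

We construct signals whose Fourier energy is concentrated on a set of volume nearly $1/k$. This set can be placed anywhere in a ball of radius nearly $Y$, so nearly $kY^d$ frequencies are needed to detect all these signals.

### A. Signals with a concentrated spectrum

**Proposition 1.** *If $Y$ is large enough in terms of $d$, there are a real number $a$ and positive integers $N_1,N_2$ with*
$$Ye^{-C\sqrt{\ln Y}}\le a\le Y,\qquad N:=N_1N_2\ge ke^{-C\sqrt{\ln Y}},$$
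*such that the following holds. For each $\ell\in[0,a]$ there is a complex measure $x$ with at most $k$ atoms, $\bar\epsilon$-separated and located in the ball of radius $Ck$, for which $F(\omega)=\hat x(\omega)e^{-|\omega|^2/4}$ satisfies*
$$|F(\ell\mathbf e_1)|\ge\frac N2,\qquad\big\|F-P(u)e^{-|u|^2/4}\big\|_2\le\frac{C\sqrt N}{\ln Y}.\tag{8}$$
*Here $u=\omega-\ell\mathbf e_1$ and $P(u)=\sum_{t_1=0}^{N_1-1}\sum_{t_2=0}^{N_2-1}e^{\mathrm i(t_1u_1+t_2u_2)}$.*

The spikes will lie on a real analytic arc whose complex extension nearly fills a rectangle at a fixed imaginary offset. The construction is in the spirit of the lacunary Peano curves of Salem and Zygmund [13] and of Dyn'kin's interpolation by analytic Hölder functions [7]. We do not use either result.

*Proof.* **Step 1: the curve.** Let $\psi(\theta)=\sum_n\psi_n\sin n\theta$ be real, smooth, odd and $2\pi$-periodic. Then $\sum_n\psi_n\zeta^n$ is holomorphic in the unit disc, smooth on its closure, real on $[-1,1]$, and has imaginary part $\psi$ on the circle. Choosing $\psi=1$ on $\mathcal I=[\pi/8,\pi/2]$ gives a function $G_0$.

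Choosing $\psi\not\equiv0$, with $\psi\ge0$ on $[0,\pi]$ and $\psi=0$ on $[0,\pi/2]$, gives a function $G$ with $G'(0)>0$. The function $G(e^{\mathrm i\theta})$ is real on $\mathcal I$. It is not constant on $[\pi/6,\pi/3]$, since $G$ is not constant. After an increasing real affine change of $G$, it takes both values $\pm1$ there.

Let $y$ be a large integer, fixed in Step 4. Set
$$C_1=6\pi\|G'\|_\infty\ge1,\quad Q=\lceil e^{\sqrt{\ln y}}\rceil,\quad\tau=1/\ln y,\quad\beta_j=2y(C_1/Q)^{j/2}.$$
Let $J$ be the first index with $\beta_J\le\tau/4$, and let $H=2yC_1^{J/2}$. Then
$$J\le C\sqrt{\ln y},\qquad\beta_jQ^{j/2}\le H\le ye^{C\sqrt{\ln y}}\quad(j\le J).$$
Take $a=cy\le y$ with $a\|G_0\|_\infty\le y$ and $a\|G_0'\|_\infty\le yG'(0)$. Let $v_j=\mathbf e_1$ for even $j$ and $v_j=\mathbf e_2$ for odd $j$. For $\ell\in[0,a]$, define
$$\Gamma_j(\zeta)=-\frac\ell2G_0(\zeta)\mathbf e_1+\sum_{0\le q<j}\beta_qG(\zeta^{Q^q})v_q,\qquad\Gamma=\Gamma_J .$$
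Summing a geometric series gives, on the closed disc,
$$|\Gamma_{j+1}'|\le3\|G'\|_\infty\beta_jQ^j.\tag{9}$$

**Step 2: the curve nearly fills a rectangle.** Fix $t\in[0,y]\times[0,\beta_1]\times\{0\}^{d-2}$, and put $R_j(\theta)=t-\mathrm{Re}\,\Gamma_j(e^{\mathrm i\theta})$. We construct nested intervals $I_j$ of the form $2\pi Q^{-j}[n_j,n_j+1]$, with $n_j\in\mathbb Z$, such that for $\theta\in I_j$,
$$Q^q\theta\in\mathcal I\ (\mathrm{mod}\ 2\pi)\ \text{ for }q<j,\qquad|\langle R_j,v_j\rangle|\le\beta_j,\qquad|\langle R_j,v_{j+1}\rangle|\le\beta_{j+1}.$$
The interval $I_0=[0,2\pi]$ qualifies.

Given $I_j$, consider its subinterval where $Q^j\theta\in[\pi/6,\pi/3]$ modulo $2\pi$. There,
$$\langle R_{j+1},v_j\rangle=\langle R_j,v_j\rangle-\beta_jG(e^{\mathrm iQ^j\theta})$$
takes a nonnegative and a nonpositive value, so it vanishes at some $\theta^*$. Let $I_{j+1}\subset I_j$ be an interval of the required form containing $\theta^*$.

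On $I_{j+1}$, $Q^j\theta$ is within $2\pi/Q$ of $Q^j\theta^*$, so it stays in $\mathcal I$ modulo $2\pi$. By (9), $|\langle R_{j+1},v_j\rangle|\le C_1\beta_j/Q=\beta_{j+2}$. The component along $v_{j+1}$ is unchanged. Since $v_{j+2}=v_j$, this completes the induction.

For $\theta\in I_J$, we have $\mathrm{Im}\,\Gamma(e^{\mathrm i\theta})=-\ell\mathbf e_1/2$ and $|R_J(\theta)|\le\tau/2$. Also, (9) and $\beta_{J-1}>\tau/4$ give $|\Gamma'|\le CH^2/\tau$. Take $r=c\tau^2/H^2$. Moving radially inward, we find for each $t$ a point $\zeta_t$ with $|\zeta_t|=1-r$ and
$$\Gamma(\zeta_t)=t-\mathrm i\ell\mathbf e_1/2+\xi_t,\qquad\xi_t\in\mathbb C^d,\quad|\xi_t|\le\tau.\tag{10}$$

**Step 3: approximation by real spikes.** For continuous functions of $u=\omega-\ell\mathbf e_1$, define
$$\|W\|_*^2=\sum_{\nu\in\mathbb Z^d}\ \sup_{u\in2\pi(\nu+[0,1]^d)}|W|^2 .$$
This norm dominates the supremum norm. Parseval's identity on each cube gives
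$$\Big\|W\sum_{t\in\mathbb Z^d}c_te^{\mathrm i\langle t,u\rangle}\Big\|_2\le C\|W\|_*\Big(\sum_t|c_t|^2\Big)^{1/2}.\tag{11}$$
For $z\in\mathbb C^d$, let $\Psi_z(\omega)=e^{\mathrm i\langle z,\omega\rangle-|\omega|^2/4}$. The map $z\mapsto\Psi_z$ is holomorphic for $\|\cdot\|_*$. Since $|\Psi_z|=e^{|\mathrm{Im}\,z|^2}e^{-|\omega+2\,\mathrm{Im}\,z|^2/4}$, we have $\|\Psi_z\|_*\asymp e^{|\mathrm{Im}\,z|^2}$.

Let $n=\lceil12r^{-1}\ln y\rceil$, so that $y\le n\le y^2e^{C\sqrt{\ln y}}$. For a small constant $c_0\le1/2$, put
$$s_l=c_0l/n\quad(1\le l\le n),\qquad V=\mathrm{span}\{\Psi_{\Gamma(s_l)}:l\le n\}.$$
We claim that
$$\mathrm{dist}_*(\Psi_{\Gamma(\zeta)},V)\le Cy^{-4}\|\Psi_{\Gamma(\zeta)}\|_*\qquad(|\zeta|=1-r).\tag{12}$$

Let $\Lambda$ be a linear functional of norm one vanishing on $V$. The function $\phi(\zeta)=\Lambda(\Psi_{\Gamma(\zeta)})$ is holomorphic, continuous on the closed disc, and zero at each $s_l$. On $|\zeta|=1-r$, each Blaschke factor satisfies
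$$\Big|\frac{\zeta-s_l}{1-s_l\zeta}\Big|\le\frac{|\zeta|+s_l}{1+s_l|\zeta|}\le1-\frac r3 .$$
Divide $\phi$ by these factors, and use that the logarithm of the modulus of the quotient is subharmonic. With $\mu_\zeta$ the Poisson measure at $\zeta$, this gives
$$|\phi(\zeta)|\le Ce^{-nr/3}\exp\int|\mathrm{Im}\,\Gamma|^2d\mu_\zeta .$$

As $\mathrm{Im}\,\Gamma$ is harmonic, the integral is at most $|\mathrm{Im}\,\Gamma(\zeta)|^2+\int|\Gamma-\Gamma(\zeta)|^2d\mu_\zeta$. For every integer $q\ge1$,
$$\int|w^q-\zeta^q|^2d\mu_\zeta(w)=1-|\zeta|^{2q}\le2qr .$$
Since $G$ and $G_0$ are Lipschitz, Minkowski's inequality yields
$$\int|\Gamma-\Gamma(\zeta)|^2d\mu_\zeta\le C(J+1)^2H^2r\le C(J+1)^2\tau^2\le C .$$
Thus $|\phi(\zeta)|\le Cy^{-4}e^{|\mathrm{Im}\,\Gamma(\zeta)|^2}$, and (12) follows from the Hahn–Banach theorem.

**Step 4: separation of the spikes.** For $\zeta\in[0,1/2]$, the terms with $q\ge1$ contribute at most $Cy\sum_{j\ge2}j\zeta^{j-1}\le Cy\zeta$ to $|\Gamma'(\zeta)|$. For small $c_0$, it follows that on $[0,c_0]$,
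$$\langle\Gamma',\mathbf e_1\rangle\ge yG'(0),\qquad|\Gamma'|\le Cy .$$
Decreasing $c_0$ if needed, the real points $\Gamma(s_l)$ are $(cy/n)$-separated, have norm at most $Cy$, and form a set of diameter at most $y/2$.

Now fix $y=\lfloor Ye^{-C'\sqrt{\ln Y}}\rfloor$ with $C'$ large. Then $n\le Y^2\le k$ and $cy/n\ge1/Y\ge\bar\epsilon$. Let $p=\lfloor k/n\rfloor$. The points
$$\Gamma(s_l)+qy\mathbf e_1,\qquad1\le l\le n,\quad0\le q<p,\tag{13}$$
number at most $k$, are $\bar\epsilon$-separated, and have norm at most $Ck$. With $N_1=py$ and $N_2=\lfloor\beta_1\rfloor\le y$, the stated bounds on $a$ and $N$ hold.

**Step 5: the signal.** Consider the integer points $t=(t_1,t_2,0,\dots,0)$ with $0\le t_1<y$ and $0\le t_2<N_2$. By (10), $\Psi_{\Gamma(\zeta_t)}$ is a nonzero multiple of
$$\Phi_t=e^{\mathrm i\langle t+\xi_t,u\rangle-|u|^2/4},$$
and $\|\Phi_t\|_*\le C$. By (12), some $W\in V$ satisfies $\|W-\sum_t\Phi_t\|_*\le Cy^{-2}\le\tau$.

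Set $F=W\sum_{q=0}^{p-1}e^{\mathrm iqyu_1}$. Then $F=\hat xe^{-|\omega|^2/4}$ for a measure $x$ carried by the points (13). Extend $\xi_t$ with period $y$ in $t_1$. Summing now over the whole $N_1\times N_2$ grid, we get from (11)
$$F=\sum_t\Phi_t+E,\qquad\|E\|_\infty\le p\tau,\qquad\|E\|_2\le C\tau\sqrt p .$$
At $u=0$ this gives $|F|\ge N-p\tau\ge N/2$.

Finally, expand $e^{\mathrm i\langle\xi_t,u\rangle}$ over multi-indices $\alpha$:
$$\sum_t\Phi_t-P(u)e^{-|u|^2/4}=\sum_{\alpha\ne0}\frac{u^\alpha e^{-|u|^2/4}}{\alpha!}\sum_t(\mathrm i\xi_t)^\alpha e^{\mathrm i\langle t,u\rangle}.$$
Since $|u^\alpha|/\alpha!\le e^{\|u\|_1}$, (11) bounds the $L^2$ norm of the term $\alpha$ by $C\tau^{\alpha_1+\dots+\alpha_d}\sqrt N$. The sum is at most $C\tau\sqrt N$, which proves (8). ∎

### B. Proof of Theorem 2

Choose $c_d$ small enough that the rescaled cube contains the ball of radius $Ck$, and also contains $k$ points that are $\bar\epsilon$-separated. Any real $\bar\epsilon$-separated measure with at most $k$ atoms in the cube belongs to $\mathcal S$, as the difference of its positive and negative parts.

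Suppose first that $Y$ is below a constant $Y_0(d,\kappa)$. Then $\rho$ is bounded, and it suffices to show $2m\ge k$. Fix $k$ separated positions. If $2m<k$, the real-linear map from amplitudes to measurements has a nontrivial kernel, which rules out (a). For each draw of the frequencies, a decoder is exact on at most one point of each fiber, hence on a null set of amplitudes in $[0,1]^k$. By Fubini's theorem, this rules out (b).

From now on $Y\ge Y_0$, so $\rho\asymp Y$. By Proposition 1, it suffices to show $m\ge c_{d,\kappa}Na^d$.

We use two facts about the measures in that proposition. First, $\|P(u)e^{-|u|^2/4}\|_2^2\asymp N$ by periodization, so (8) gives $\|x\|_h^2\asymp\|F\|_2^2\asymp N$. Second, after any rotation, $x=x_1+\mathrm ix_2$ with $x_1,x_2\in\mathcal S$. For every set $Z=-Z$,
$$\int_Z|\hat x|^2d\gamma=\int_Z|\hat x_1|^2d\gamma+\int_Z|\hat x_2|^2d\gamma.\tag{14}$$

**Case (a).** Put $\tilde w_j=w_je^{|\omega_j|^2/2}$. We bound each $\tilde w_j$ from above and their sum from below.

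Let $|\omega_j|\le a$. Take $\ell=|\omega_j|$, and rotate $x$ so that $\ell\mathbf e_1$ moves to $\omega_j$. By (1) and (14), $w_j|\hat x(\omega_j)|^2\le3\|x\|_h^2\le CN$. With (8), this gives
$$\tilde w_j\le C/N\qquad(|\omega_j|\le a).\tag{15}$$

For the lower bound, we use the functions $f(\omega)=\sin^n(\langle\vartheta,\omega\rangle/a)$ with $|\vartheta|=1$ and $n\le a^2/2$. Up to a unimodular factor, $f$ is the transform of a real measure with $n+1\le k$ atoms, spaced by $2/a\ge\bar\epsilon$. So (1) applies to it.

Let $c_2$ be the infimum over $|\omega|\ge a$ of the spherical mean of $\sin^2(\langle\vartheta,\omega\rangle/a)$. This mean is a positive continuous function of $|\omega|/a$, and it tends to $1/2$ at infinity because $d\ge2$. So $c_2>0$ depends only on $d$. Average (1) over $\vartheta$ and use Jensen's inequality:
$$c_2^n\sum_{|\omega_j|>a}w_j\le\tfrac32\int f^2d\gamma\le\tfrac32(2n/a^2)^n .$$
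Taking $n=\lfloor c_2a^2/6\rfloor$ gives
$$\sum_{|\omega_j|>a}w_j\le Ce^{-ca^2}.\tag{16}$$

Next, let $z=r_0\vartheta$ with $2\le r_0\le c'a$, where $c'$ is small. Take $n=\lceil\frac12ar_0\tan(r_0/a)\rceil\le r_0^2$, and put $\Theta(r)=\sin^{2n}(r/a)e^{-r^2/2}$. Then
$$(\ln\Theta)'(r_0)\in[0,1],\qquad(\ln\Theta)''(r)=-1-\frac{2n}{a^2\sin^2(r/a)} .$$
The second derivative is at most $-1$ on $(0,a]$, and at least $-C$ on $[r_0,r_0+1]$. Hence
$$\Theta(r)\le C\Theta(r_0)e^{-(r-r_0)^2/4}\ \text{ on }[0,a],\qquad\int f^2d\gamma\ge c\,\Theta(r_0).$$

Moreover, $\Theta(r_0)\ge\exp(-2r_0^2\ln(2a/r_0)-r_0^2/2)$. For $c'$ small and $a$ large, (16) therefore shows that the frequencies with $|\omega_j|>a$ contribute at most $\frac14\int f^2d\gamma$ to $\sum_jw_jf(\omega_j)^2$. The lower bound in (1) gives
$$c\,\Theta(r_0)\le\sum_{|\omega_j|\le a}w_jf(\omega_j)^2\le C\Theta(r_0)\sum_{|\omega_j|\le a}\tilde w_j\big(e^{-|\omega_j-z|^2/4}+e^{-|\omega_j+z|^2/4}\big).$$
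Divide by $\Theta(r_0)$ and integrate over $2\le|z|\le c'a$. We obtain $\sum_{|\omega_j|\le a}\tilde w_j\ge ca^d$, and (15) gives $m\ge cNa^d$.

**Case (b).** For $M\ge1$, let
$$Z_0=\{u:\ |u|<M,\ \ \mathrm{dist}(u_1,2\pi\mathbb Z)<M/N_1,\ \ \mathrm{dist}(u_2,2\pi\mathbb Z)<M/N_2\}.$$
This open set has volume at most $CM^{d+2}/N$. The bound $|\sum_{t=0}^{n-1}e^{\mathrm itv}|\le\pi/|v|$ on $[-\pi,\pi]$ and the Gaussian tail give, by periodization,
$$\int_{u\notin Z_0}|P|^2e^{-|u|^2/2}du\le CN/M .$$
By (8), the fraction of $\|F\|_2^2$ outside $\ell\mathbf e_1+Z_0$ is at most $C(1/M+1/\ln^2Y)$. Put $\theta=1/(2\kappa+2)$. Fix $M$, and then $Y_0$, so that this fraction is less than $\theta^2$ and $a\ge8M$.

Let $U$ be a uniform rotation, and let $\ell$ be independent and uniform on $[a/2,a]$. For any fixed $\omega$, the vector $U^{-1}\omega-\ell\mathbf e_1$ has density at most $Ca^{-d}$ on the ball of radius $M$. Indeed, it can reach this ball only if $|\omega|\ge a/4$. In that case its last $d-1$ coordinates have density at most $Ca^{1-d}$ within distance $M$ of the origin. Given $U$, its first coordinate has density at most $2/a$.

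Let $Z$ be the union of $U(\ell\mathbf e_1+Z_0)$ and its negative. Averaged over $U$, $\ell$ and the frequencies, the number of $\omega_j$ in $Z$ is at most $CM^{d+2}m/(Na^d)$. Suppose that this is at most $1/4$. Then we can fix $U$ and $\ell$ so that no frequency lies in $Z$, with probability at least $3/4$.

By (14), the real or the imaginary part of the rotated measure is an element $x'\in\mathcal S$ with
$$\int_{Z^c}|\hat x'|^2d\gamma<\theta^2\|x'\|_h^2 .$$
Choose an even $\chi\in C_c^\infty(Z)$, with values in $[0,1]$, close enough to the indicator of $Z$. The real Schwartz function $v$ defined by $\hat v=\chi\hat x'$ then satisfies $\|x'-v\|_h\le\theta\|x'\|_h$.

Write $x'=x_+-x_-$ with $x_\pm\in\Sigma_{k,\epsilon}$, and consider the two signals
$$x_+\qquad\text{and}\qquad x_+-v=x_-+(x'-v).$$
Their modeling errors are $0$ and at most $\theta\|x'\|_h$. With probability at least $1/4$, no frequency lies in $Z$ and the decoder succeeds on both signals. It then receives the same data in both cases, and must return $x_+$. Hence
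$$(1-\theta)\|x'\|_h\le\|v\|_h\le\kappa\theta\|x'\|_h,$$
which contradicts the choice of $\theta$. Thus $m\ge cNa^d/M^{d+2}$. ∎

## V. Limitations and perspectives

For $\epsilon=0$, no RIP bound can be polynomial in both $k$ and $d$. This follows from the classical argument on embeddings of $\ell_2^d$ into $\ell_p^m$ [2]. By taking limits of finite differences, (1) applies to the functions $\langle\vartheta,\omega\rangle^{k-1}$. Testing with $\vartheta=\omega_j/|\omega_j|$ bounds each $w_j|\omega_j|^{2k-2}$ from above, and averaging over $\vartheta$ bounds their sum from below. For $\delta=1/2$, this gives
$$m\ge\frac13\prod_{q=0}^{k-2}\frac{d+2q}{1+2q},$$
which is exponential in $k$ when $d\ge k$.

Theorem 2 does not cover $d=1$, and we do not claim that Theorem 1 is sharp there. The error in (4) is measured at scale $\sigma$, so it does not assert stable localization of individual spikes much closer than $\sigma$. As in [14], the decoder (2) is not claimed to be efficient.

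Two questions remain. Can the factor $\exp(C_d\sqrt{\ln\rho})$ in (5) be replaced by a power of $\ln\rho$? Is there a polynomial-time decoder that achieves (4) with the number of measurements in (3)?

## References

[1] A. Belhadji and R. Gribonval. Revisiting RIP guarantees for sketching operators on mixture models. *Journal of Machine Learning Research*, 25, 2024. arXiv:2312.05573.

[2] G. Bennett, L. E. Dor, V. Goodman, W. B. Johnson, and C. M. Newman. On uncomplemented subspaces of $L_p$, $1<p<2$. *Israel Journal of Mathematics*, 26, 1977.

[3] A. Bourrier, M. Davies, T. Peleg, P. Pérez, and R. Gribonval. Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems. *IEEE Transactions on Information Theory*, 60(12):7928–7946, 2014.

[4] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Applied and Computational Harmonic Analysis*, 53, 2021. arXiv:2005.06994.

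[5] D. Cai, X. Chen, X. Shao, and Y. Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977, 2026.

[6] E. J. Candès and C. Fernandez-Granda. Super-resolution from noisy data. *Journal of Fourier Analysis and Applications*, 19(6):1229–1254, 2013.

[7] E. M. Dyn'kin. Free interpolation sets for Hölder classes. *Mathematics of the USSR-Sbornik*, 37, 1980.

[8] T. Erdélyi, C. Musco, and C. Musco. Fourier sparse leverage scores and approximate kernel learning. *NeurIPS*, 2020. arXiv:2006.07340.

[9] R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. *Mathematical Statistics and Learning*, 3, 2021. arXiv:2004.08085.

[10] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Mathematical Journal*, 5(4):663–717, 1994.

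[11] D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv preprint, 2024.

[12] C. Poon, N. Keriven, and G. Peyré. The geometry of off-the-grid compressed sensing. *Foundations of Computational Mathematics*, 23, 2023. arXiv:1802.08464.

[13] R. Salem and A. Zygmund. Lacunary power series and Peano curves. *Duke Mathematical Journal*, 12, 1945.

[14] Y. Traonmilin, N. Keriven, R. Gribonval, and G. Blanchard. Spikes super-resolution with random Fourier sampling. *SPARS*, 2017.
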